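# Generic Constraint Qualifications in Hilbert Spaces without Closed Range or Fredholm Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson's constraint qualification often fails in function spaces, and frequently no perturbation of the right-hand side restores it. We show that weaker qualifications are nevertheless generic. We study nonconvex $C^2$ programs with an arbitrary conic constraint in Hilbert spaces, under the usual assumptions for the existence of solutions. The right-hand side is shifted, the objective is tilted, and the feasible perturbations carry the topology that makes the optimal value continuous. For a residual set of perturbations, the solution is unique, it solves the linearized problem, and every linearized feasible step is tangent to the feasible set. For equality and pointwise inequality constraints, a form of asymptotic KKT regularity also holds up to closure. No closed range, Fredholm or interior point condition is assumed. We also prove Lyusternik's theorem at generic points of weakly continuous $C^1$ maps, and we give examples showing the limits of these results.

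## 1. Introduction

We study the family of problems

$$
\operatorname*{minimize}_{x\in X}\ f(x)-\langle z,x\rangle\quad\text{subject to}\quad G(x)+p\in K. \tag{$P_{p,z}$}
$$

Here $X$ and $Y$ are real Hilbert spaces, $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are smooth, $K\subset Y$ is a closed convex cone, and $(p,z)\in Y\times X$ is a parameter. The feasible set is denoted by $\mathcal F(p)$.

A constraint qualification (CQ) serves two purposes. It guarantees that the linearized constraints describe tangent directions of $\mathcal F(p)$, and it supplies the closedness property needed for a Lagrange multiplier. Few CQs are available in infinite dimensions. Börgens, Kanzow, Mehlitz and Wachsmuth [5] addressed this by extending asymptotic KKT (AKKT) regularity from [2] to Banach spaces, and they asked for further situations in which it applies. They verified it under Robinson's CQ, under closed range and constant rank conditions, and for box constraints. The results of [3, 4] also rest on constant rank conditions.

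In finite dimensions, assuming a CQ is justified by the theorem of Spingarn and Rockafellar [17]: for sufficiently smooth data, almost every problem $(P_{p,z})$ is regular. See [6] for generic multipliers under finitely many inequalities and [8] for semi-algebraic problems. The argument of [17] uses Sard's theorem. That theorem extends to Fredholm maps [16], but it fails even for scalar polynomials on $\ell^2$ [12, 13]. The closest non-Fredholm results known to us are those of Rifford and Trélat [15] and Agrachev [1] on sub-Riemannian minimizers, where the constraint space is finite dimensional. If $K=\{0\}$, $\dim Y=\infty$ and all derivatives $G'(x)$ are compact, then every point is critical for $G$, and a theorem of Sard type cannot help.

Our aim is a genericity theorem without these restrictions. Theorem 5.2 shows that the first purpose of a CQ is served at the solution of a generic problem $(P_{p,z})$, for every closed convex cone $K$. In particular, for infinitely many nonlinear equations the tangent cone at the solution $\bar x$ is generically $\ker G'(\bar x)$, whether or not $G'(\bar x)$ has closed range. The remaining question of closedness concerns only the linearized problem, and there the answer can be generically negative.

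Generic well-posedness [11] and the dense existence of multipliers through proximal subgradients [7, 15] are classical ideas, and we use both. The new point is the regularity of the constraints at the solution. We prove it by constructing tangent directions from solutions of neighboring problems.

Section 2 collects notation and tools. Section 3 introduces AKKT regularity up to closure and proves it at generic points. Section 4 constructs a dense set of parameters with a quadratic growth property, and Section 5 contains the main theorem. Section 6 presents applications and counterexamples, and Section 7 concludes.

## 2. Preliminaries

In Sections 2 and 3, it suffices that $X$ is a separable reflexive Banach space, $Y$ is a Banach space, and the data are of class $C^1$. We write $B_r(x)$ for closed balls, $A^\circ$ for the polar cone of a set $A$, and $d_K$ for the distance to $K$. Since $K+K\subset K$, we have

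$$
d_K(w+a)\le d_K(w)\qquad(w\in Y,\ a\in K). \tag{2.1}
$$

Let $\bar x\in Q\subset X$. The tangent cone $\mathcal T_Q(\bar x)$ consists of all $d$ with $\liminf_{t\searrow0}\operatorname{dist}(\bar x+td,Q)/t=0$. The Clarke tangent cone $\mathcal T^{\rm C}_Q(\bar x)$ consists of all $d$ with $\operatorname{dist}(x+td,Q)/t\to0$ as $t\searrow0$ and $x\to\bar x$ in $Q$. A set is *residual* if it contains a countable intersection of dense open sets.

We use condition (3.2) of [5] for every right-hand side $p\in Y$:

$$
x^k\rightharpoonup x\quad\text{and}\quad d_K(G(x^k)+p)\to0\qquad\Longrightarrow\qquad x\in\mathcal F(p). \tag{W}
$$

It holds, for instance, if $G$ is weakly sequentially continuous.

For $x\in X$, $y\in Y$ and $r\ge0$, put

$$
D(x,y):=\{d\in X\mid y+G'(x)d\in K\},\qquad
\mathcal M(x,y,r):=\{G'(x)^*\lambda\mid \lambda\in K^\circ,\ -\langle\lambda,y\rangle\le r\}.
$$

Let $\bar x\in\mathcal F(p)$ and $\bar y:=G(\bar x)+p$. Then $D(\bar x,\bar y)$ is the feasible set of the linearized problem, and $\bar x$ is a KKT point if and only if $z-f'(\bar x)\in\mathcal M(\bar x,\bar y,0)$.

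Consider sequences $v^k\in\mathcal M(x^k,G(x^k)+p,r^k)$ with $x^k\to\bar x$ and $r^k\searrow0$. Following [5], $\bar x$ is an *s-AKKT point* if some such sequence converges strongly to $z-f'(\bar x)$. It is *sw-AKKT regular* if all weak limits of such sequences lie in $\mathcal M(\bar x,\bar y,0)$.

**Lemma 2.1.** *For $y\in K$, we have $D(x,y)^\circ=\bigcap_{r>0}\operatorname{cl}\mathcal M(x,y,r)$.*

*Proof.* If $d\in D(x,y)$ and $v\in\mathcal M(x,y,r)$, then $\langle v,d\rangle\le r$. This proves "$\supset$".

If $v\notin\operatorname{cl}\mathcal M(x,y,r)$ for some $r>0$, separation gives $d\in X$ and $\alpha>0$ with $\langle v,d\rangle>\alpha\ge\langle v',d\rangle$ for all $v'\in\mathcal M(x,y,r)$. Scaling $\lambda$ shows that $\langle\lambda,G'(x)d\rangle\le-(\alpha/r)\langle\lambda,y\rangle$ for all $\lambda\in K^\circ$. By the bipolar theorem, $(r/\alpha)d\in D(x,y)$. Hence $v\notin D(x,y)^\circ$. ∎

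Let $\mathcal B$ be the countable family of closed balls in $X$ with positive rational radii and centers in a fixed countable dense set. For a closed ball $B$, put

$$
E_B:=\{(x,y)\in X\times K\mid D(x,y)\cap B\ne\varnothing\}.
$$

This set is closed, because $B$ is weakly sequentially compact, $K$ is weakly closed and $G'$ is continuous.

We need three standard results; see [7] and, for (V2), [18].

- **(V1) Ekeland's principle.** Let $J$ be lower semicontinuous and bounded below on a complete metric space. For every point $\omega_0$ and every $\delta>0$, some $\omega$ with $J(\omega)\le J(\omega_0)$ minimizes $J+\delta\operatorname{dist}(\cdot,\omega)$.
- **(V2) Stegall's principle.** Let $J$ be real-valued, lower semicontinuous and bounded below on a nonempty closed bounded subset of a Hilbert space. There are linear functionals $\ell$ of arbitrarily small norm such that $J+\ell$ has a minimizer to which all minimizing sequences converge.
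- **(V3) Density of proximal subgradients.** Let $H$ be a continuous real function on a Hilbert space. For a dense set of points $z$, there are a vector $v$ and $C,\eta>0$ with $H(z+w)\ge H(z)+\langle v,w\rangle-C\|w\|^2$ whenever $\|w\|\le\eta$.

## 3. Asymptotic KKT Regularity up to Closure

**Definition 3.1.** A pair $(\bar x,\bar y)\in X\times K$ is *regular* if, for every $d\in D(\bar x,\bar y)$, we have $\operatorname{dist}(d,D(x,y))\to0$ as $(x,y)\to(\bar x,\bar y)$ in $X\times K$.

Part (a) below is what we call AKKT regularity up to closure. Part (b) parallels [5, Section 5.2]. Its proof follows the line of argument used for inverse function theorems in [9, 14].

**Proposition 3.2.** *Let (W) hold, let $(\bar x,\bar y)$ be regular, and put $p:=\bar y-G(\bar x)$.*

*(a) If $(x^k,y^k)\to(\bar x,\bar y)$ in $X\times K$, $r^k\searrow0$, $v^k\in\mathcal M(x^k,y^k,r^k)$ and $v^k\rightharpoonup v$, then $v\in\bigcap_{r>0}\operatorname{cl}\mathcal M(\bar x,\bar y,r)$.*

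*(b) We have $D(\bar x,\bar y)\subset\mathcal T^{\rm C}_{\mathcal F(p)}(\bar x)$.*

*Proof.* Fix $d\in D(\bar x,\bar y)$.

(a) Choose $d^k\in D(x^k,y^k)$ with $d^k\to d$. Then $\langle v^k,d^k\rangle\le r^k$, so $\langle v,d\rangle\le0$. Now apply Lemma 2.1.

(b) Let $B:=B_\varepsilon(d)$. Take $x_0\in\mathcal F(p)$ and $t\in(0,1)$, and put

$$
y_0:=G(x_0)+p,\qquad Q:=\{(s,x)\mid 0\le s\le t,\ x\in x_0+sB\}.
$$

If $x_0$ is close to $\bar x$ and $t$ is small, regularity gives $(x,y_0)\in E_B$ for all $(s,x)\in Q$. The function

$$
J_k(s,x):=k\,d_K\big(G(x)+p-(1-s)y_0\big)-s
$$

vanishes at $(0,x_0)$. Apply (V1) on $Q$ with $\delta<(1+\|d\|+\varepsilon)^{-1}$ to obtain $(s,x^k)$ with $J_k(s,x^k)\le0$.

Suppose that $s<t$, and take $e\in B\cap D(x^k,y_0)$. By (2.1),

$$
J_k(s+h,x^k+he)\le J_k(s,x^k)-h+o(h),
$$

which contradicts (V1). Hence $s=t$, and (2.1) gives $d_K(G(x^k)+p)\le t/k$. By (W), a weak accumulation point of $\{x^k\}$ lies in $\mathcal F(p)\cap(x_0+tB)$. Thus $\operatorname{dist}(x_0+td,\mathcal F(p))\le\varepsilon t$. ∎

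The category argument behind Fort's theorem [10] now gives a Lyusternik theorem with no assumption on the range of $G'$.

**Theorem 3.3.** *The regular pairs are residual in $X\times K$. In particular, if (W) holds with $K=\{0\}$, then for a residual set of $x\in X$ the level set $Q=G^{-1}(G(x))$ satisfies*

$$
\mathcal T^{\rm C}_Q(x)=\mathcal T_Q(x)=\ker G'(x).
$$

*If, in addition, $G$ is injective, then $G'(x)$ is injective for all these $x$.*

*Proof.* For $B\in\mathcal B$, the boundary of the closed set $E_B$ in $X\times K$ is nowhere dense. A pair outside all these boundaries is regular. The rest follows from Proposition 3.2(b) and the inclusion $\mathcal T_Q(x)\subset\ker G'(x)$. ∎

Theorem 3.3 does not yet apply to solutions. Minimization may select a degenerate point from every feasible set, and active constraints typically confine $\bar y$ to a meager subset of $K$.

## 4. Stable Parameters

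The following assumption is in force in Sections 4 and 5.

**Assumption 4.1.** The spaces $X$ and $Y$ are Hilbert spaces, identified with their duals, and $X$ is separable. The maps $f$ and $G$ are of class $C^2$, condition (W) holds, and $f$ is weakly sequentially lower semicontinuous. For every $\alpha>0$, the function $f+d_K^2\circ G-\alpha\|\cdot\|$ is bounded below.

Put $\Gamma:=\{(x,p)\mid x\in\mathcal F(p)\}$. On $\Gamma$ we have $d_K(G(x))\le\|p\|$. Hence, for each $\alpha>0$, there is $C_\alpha$ with

$$
f(x)-\langle z,x\rangle+\|p\|^2\ge\|x\|-C_\alpha\qquad((x,p)\in\Gamma,\ \|z\|\le\alpha). \tag{4.1}
$$

Let $\varphi(p,z)$ be the optimal value of $(P_{p,z})$ and $S(p,z)$ its set of global solutions. By (4.1), (W) and weak compactness, $\varphi$ is lower semicontinuous, and $S(p,z)\neq\varnothing$ whenever $\mathcal F(p)\ne\varnothing$. Our parameter space is

$$
\Pi:=\{\pi=(p,z)\mid\mathcal F(p)\ne\varnothing\},\qquad
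\operatorname{dist}(\pi,\pi'):=\|\pi-\pi'\|+|\varphi(\pi)-\varphi(\pi')|.
$$

This metric induces the usual $\varphi$-attentive topology, which is the norm topology if $\varphi$ is continuous on $\Pi$. The space $\Pi$ is homeomorphic to the graph of $\varphi$. That graph is the intersection of the closed epigraph with the open sets $\{(\pi,\alpha)\mid\varphi(\pi)>\alpha-1/n\}$. Thus $\Pi$ is completely metrizable, and its residual subsets are dense. With the norm topology, $\Pi$ can be meager in itself; see Example 6.3.

We call $\pi\in\Pi$ *well posed* if $S(\pi)=\{x_\pi\}$ and if $x^k\to x_\pi$ whenever $\pi^k\to\pi$ in $\Pi$ and $x^k\in S(\pi^k)$. In this case we put $y_\pi:=G(x_\pi)+p$.

**Lemma 4.2.**

*(a) Let $\bar x\in S(\bar p,\bar z)$, $(x^k,p^k)\in\Gamma$, and $(x^k,p^k,z^k)\to(\bar x,\bar p,\bar z)$ in norm. Then $(p^k,z^k)\to(\bar p,\bar z)$ in $\Pi$.*

*(b) Let $W\subset\Pi$ be open, and let $U\subset\Gamma$ contain $(x,p)$ whenever $(p,z)\in W$ and $x\in S(p,z)$. Let $\hat\pi=(\hat p,\hat z)\in W$, and let $\Psi\colon Y\to\mathbb R$ be continuous. Suppose that $(\hat x,\hat p)$ minimizes*

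$$
f(x)-\langle\hat z,x\rangle+\Psi(p) \tag{4.2}
$$

*over $U$, and that $x^k\to\hat x$ along every minimizing sequence. Then $\hat\pi$ is well posed with solution $\hat x$.*

*Proof.* (a) Use $\varphi(p^k,z^k)\le f(x^k)-\langle z^k,x^k\rangle\to\varphi(\bar p,\bar z)$ and the lower semicontinuity of $\varphi$.

(b) Comparison with $(x,\hat p)$ for some $x\in S(\hat\pi)$ gives $\hat x\in S(\hat\pi)$. Let $\pi^k=(p^k,z^k)\to\hat\pi$ and $x^k\in S(\pi^k)$. Then $\{x^k\}$ is bounded by (4.1), and $(x^k,p^k)\in U$ for large $k$. The value of (4.2) at this pair is

$$
\varphi(\pi^k)+\langle z^k-\hat z,x^k\rangle+\Psi(p^k)\to\varphi(\hat\pi)+\Psi(\hat p).
$$

The sequence is therefore minimizing, and $x^k\to\hat x$. Constant sequences give uniqueness. ∎

**Definition 4.3.** A well-posed parameter $(\bar p,\bar z)$ with solution $\bar x$ is *stable* if there are $\lambda\in Y$, $\sigma\ge c>0$ and $R>0$ such that

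$$
f(x)-f(\bar x)-\langle\bar z,x-\bar x\rangle-\langle\lambda,p-\bar p\rangle+\sigma\|p-\bar p\|^2\ge c\big(\|x-\bar x\|^2+\|p-\bar p\|^2\big) \tag{4.3}
$$

for all $(x,p)\in\Gamma$ with $\|x-\bar x\|\le R$.

**Lemma 4.4.** *The stable parameters are dense in $\Pi$.*

*Proof.* Fix $(p_0,z_0)\in\Pi$ and $x_0\in S(p_0,z_0)$. For $k\ge3$, put

$$
h_k(x):=f(x)+k\,d_K^2(G(x)+p_0)=\min\{f(x)+k\|p-p_0\|^2\mid(x,p)\in\Gamma\}
$$

and $H_k(z):=\inf_x\,(h_k(x)-\langle z,x\rangle)$. By (4.1), the concave function $H_k$ is finite and locally bounded, hence continuous. By (V3), there are $z^k\in B_{1/k}(z_0)$, $x^k\in X$ and $C,\eta>0$ with

$$
H_k(z^k+w)\ge H_k(z^k)-\langle x^k,w\rangle-C\|w\|^2\qquad(\|w\|\le\eta).
$$

Insert this into $h_k(x)-\langle z^k,x\rangle\ge H_k(z^k+w)+\langle w,x\rangle$ and maximize over $w$. With $c:=1/(4C)$ and $R:=2C\eta$, we obtain

$$
h_k(x)-\langle z^k,x\rangle\ge H_k(z^k)+c\min\{\|x-x^k\|^2,R^2\}.
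$$

Minimizing sequences therefore converge to $x^k$, and $x^k$ is a minimizer by continuity. Let $p^k$ attain the minimum defining $h_k(x^k)$. On $\Gamma$ we then have

$$
f(x)-\langle z^k,x\rangle+k\|p-p_0\|^2\ge f(x^k)-\langle z^k,x^k\rangle+k\|p^k-p_0\|^2+c\min\{\|x-x^k\|^2,R^2\}. \tag{4.4}
$$

By Lemma 4.2(b) with $W=\Pi$ and $U=\Gamma$, the parameter $(p^k,z^k)$ is well posed with solution $x^k$. Expanding the square gives (4.3) with $\lambda=2k(p_0-p^k)$ and $\sigma=k+c$.

Finally, (4.4) at $(x_0,p_0)$ yields

$$
\varphi(p^k,z^k)+k\|p^k-p_0\|^2\le f(x_0)-\langle z^k,x_0\rangle.
$$

Together with (4.1), this gives $p^k\to p_0$ and $\limsup_k\varphi(p^k,z^k)\le\varphi(p_0,z_0)$. Since $\varphi$ is lower semicontinuous, $(p^k,z^k)\to(p_0,z_0)$ in $\Pi$. ∎

Fix a stable parameter, and put $\bar y:=G(\bar x)+\bar p$ and $L:=f+\langle\lambda,G\rangle$. Testing (4.3) first with $x=\bar x$ and then with $p=\bar y-G(x)$ gives

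$$
\lambda\in K^\circ,\quad\langle\lambda,\bar y\rangle=0,\quad L'(\bar x)=\bar z,\quad L''(\bar x)+2\sigma G'(\bar x)^*G'(\bar x)\succeq2cI. \tag{4.5}
$$

We now move the center of (4.3) from $(\bar x,\bar y)$ to a pair $(\xi,b)$. With the abbreviations

$$
u:=x-\xi,\qquad a:=G(x)+p,\qquad q:=p+G(\xi)-b=a-b-\big(G(x)-G(\xi)\big),
$$

define

$$
\Lambda(\xi,b;x,p):=\big[L(x)-L(\xi)-\langle L'(\xi),u\rangle\big]-\langle\lambda,a-b\rangle+\sigma\|q\|^2. \tag{4.6}
$$

For $(\xi,b)=(\bar x,\bar y)$, this is the left-hand side of (4.3). For fixed $(\xi,b)$, it has the form (4.2) with $\hat z=L'(\xi)$, since $L(x)-\langle\lambda,a\rangle=f(x)-\langle\lambda,p\rangle$.

**Lemma 4.5.** *There is $R_1>0$ such that*

$$
\Lambda(\xi,b;x,p)\ge\tfrac c2\big(\|u\|^2+\|q\|^2\big)
$$

*whenever $\xi,x\in B_{R_1}(\bar x)$, $(x,p)\in\Gamma$ and $\bar y-b\in K$.*

*Proof.* Given $\eta>0$, choose $R_1\le R/2$ such that $G'$ and $L''$ have oscillation at most $\eta$ on $B_{2R_1}(\bar x)$. Put $\tilde x:=\bar x+u$ and $\tilde p:=a+\bar y-b-G(\tilde x)$. Then $(\tilde x,\tilde p)\in\Gamma$, because $a$ and $\bar y-b$ lie in $K$. The vector

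$$
\tilde q:=\tilde p-\bar p=a-b-\big(G(\bar x+u)-G(\bar x)\big)
$$

satisfies $\|\tilde q-q\|\le\eta\|u\|$.

In $\Lambda(\xi,b;x,p)$ and $\Lambda(\bar x,\bar y;\tilde x,\tilde p)$, the middle terms of (4.6) agree and the square brackets differ by at most $\eta\|u\|^2$. Thus (4.3) gives

$$
\Lambda(\xi,b;x,p)\ge(c-\eta)\|u\|^2+\sigma\|q\|^2-(\sigma-c)\|\tilde q\|^2.
$$

Since $\|\tilde q\|^2\le(1+\eta)\|q\|^2+(\eta+\eta^2)\|u\|^2$, the claim follows for small $\eta$. ∎

## 5. Generic Regularity of Solutions

For part of the results, we need the following property of the cone.

**(R)** Whenever $y^k\to y$ in $K$, there are $b^k\in K$ with $b^k\to y$, $y-b^k\in K$ and $y^k-b^k\in K$.

Property (R) holds for $\{0\}$. It holds for the nonnegative cones of $\mathbb R^m$, $\ell^2$, $L^2(\Omega)$ and $H^1_0(\Omega)$, with $b^k=\min(y,y^k)$, and it is inherited by finite products.

The next proposition is the main step. It turns information about *solutions* of nearby problems into information about their *feasible sets*.

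**Proposition 5.1.** *Let $B\subset X$ be a closed ball and let $W\subset\Pi$ be open. Suppose that $(x_\pi,y_\pi)\in E_B$ for every well-posed $\pi\in W$. Let $\bar\pi=(\bar p,\bar z)\in W$ be stable, with solution $\bar x$ and $\bar y=G(\bar x)+\bar p$.*

*(a) Let $\kappa>0$. For every sufficiently small $t>0$, there is a neighborhood $W'$ of $\bar\pi$ such that*

$$
\mathcal F(p')\cap\big(\bar x+tB+B_{\kappa t}(0)\big)\ne\varnothing\qquad\text{for all }(p',z')\in W'.
$$

*(b) If $K$ satisfies (R), then $(\bar x,\bar y)$ is an interior point of $E_B$ relative to $X\times K$.*

*Proof.* Let $R_1$ be as in Lemma 4.5, and put $U:=\Gamma\cap\big(B_{R_1}(\bar x)\times B_{R_1}(\bar p)\big)$. Since $\bar\pi$ is well posed, we may shrink $W$ so that $W$ and $U$ are as in Lemma 4.2(b).

(a) Let $t$ be so small that $sB\subset B_{R_1}(0)$ for $0\le s\le t$, and put $\theta:=c\kappa^2t/6$. By well-posedness, there is a neighborhood $W'\subset W$ of $\bar\pi$ such that

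$$
\Lambda(\bar x,\bar y;x',p')\le\theta t\qquad\text{for all }(p',z')\in W',\ x'\in S(p',z').
$$

Fix such $p'$ and $x'$, and let $k\in\mathbb N$. All terms $O(t)$ and $o(t)$ below are uniform in $k$, $p'$ and $x'$.

*Step 1: an auxiliary problem.* On the closed bounded set

$$
\Omega:=\{(s,\xi,x,p)\mid0\le s\le t,\ \xi\in\bar x+sB,\ (x,p)\in U\},
$$

consider

$$
J(s,\xi,x,p):=\Lambda(\xi,e^{-s}\bar y;x,p)+k\,d_K(p'-p)-\theta s.
$$

This function is continuous, and it is bounded below by Lemma 4.5. Apply (V2) with a functional $\ell$ of norm at most $t^2$ whose oscillation on $\Omega$ is at most $\theta t$. Let $\omega=(s,\xi,x,p)$ be the resulting minimizer. We use the notation $u,a,q$ with $b=e^{-s}\bar y$.

Comparison with $(0,\bar x,x',p')$ gives

$$
\Lambda(\xi,b;x,p)+k\,d_K(p'-p)\le3\theta t=\tfrac c2\kappa^2t^2.
$$

By Lemma 4.5,

$$
\|u\|\le\kappa t,\qquad\|q\|\le\kappa t,\qquad d_K(p'-p)\le3\theta t/k. \tag{5.1}
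$$

Consequently, $\xi-\bar x$, $x-\bar x$, $p-\bar p$ and $a-b$ are all $O(t)$.

*Step 2: the minimizer solves a nearby problem.* Freeze $s$ and $\xi$. As a function of $(x,p)\in U$, the sum $J+\ell$ has the form (4.2) with $\hat z=L'(\xi)-\ell_x=\bar z+O(t)$, where $\ell_x$ is the $x$-component of $\ell$. For small $t$, Lemma 4.2(a) gives $(p,\hat z)\in W$. By Lemma 4.2(b), this parameter is well posed with solution $x$. The hypothesis on $W$ therefore provides

$$
d\in B\quad\text{with}\quad a+G'(x)d\in K. \tag{5.2}
$$

*Step 3: we have $s=t$.* Suppose that $s<t$, and define

$$
\omega_h:=(s+h,\ \xi+hd,\ x+hd,\ p_h),\qquad p_h:=e^{-h}a-G(x+hd).
$$

For small $t$, the ball constraints in $U$ are inactive at $(x,p)$. Hence $\omega_h\in\Omega$ for small $h\ge0$. We have $p_h=p-h(a+G'(x)d)+o(h)$, so (2.1) and (5.2) give

$$
d_K(p'-p_h)\le d_K(p'-p)+o(h).
$$

Along $\omega_h$, the vector $u$ is constant and $a-b$ is multiplied by $e^{-h}$. The derivatives at $h=0$ of the three terms in (4.6) are therefore

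$$
\langle L'(x)-L'(\xi)-L''(\xi)u,\ d\rangle=o(t),
$$

$$
\langle\lambda,a-b\rangle=\langle\lambda,a\rangle\le0,
$$

$$
-2\sigma\big\langle q,\ a-b+(G'(x)-G'(\xi))d\big\rangle=o(t).
$$

Here we used (4.5), (5.1) and the continuity of $L''$ and $G'$ at $\bar x$. The velocity of $\omega_h$ at $h=0$ is uniformly bounded, so $\ell$ contributes $O(t^2)$. Altogether,

$$
\limsup_{h\searrow0}\frac{(J+\ell)(\omega_h)-(J+\ell)(\omega)}h\le-\frac{c\kappa^2}6\,t+o(t).
$$

For small $t$, this contradicts the minimality of $\omega$.

*Step 4: the limit $k\to\infty$.* Write $x^k$ for the point $x$ just constructed. Since $s=t$, (5.1) gives $x^k\in\bar x+tB+B_{\kappa t}(0)$. By (2.1) and (5.1),

$$
d_K(G(x^k)+p')=d_K(a+p'-p)\le3\theta t/k.
$$

By (W), a weak accumulation point of $\{x^k\}$ lies in the required intersection.

(b) Let $(\xi^k,y^k)\to(\bar x,\bar y)$ in $X\times K$, and take $b^k$ from (R). Put $p^k:=b^k-G(\xi^k)$ and $\pi^k:=(p^k,L'(\xi^k))$. For large $k$, we have $(\xi^k,p^k)\in U$, and $\pi^k\in W$ by Lemma 4.2(a).

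The function $\Lambda(\xi^k,b^k;\cdot,\cdot)$ vanishes at $(\xi^k,p^k)$. By Lemmas 4.5 and 4.2(b), $\pi^k$ is well posed with solution $\xi^k$. Hence $(\xi^k,b^k)\in E_B$. Since $y^k-b^k\in K$, it follows that $(\xi^k,y^k)\in E_B$. ∎

We can now prove the main result.

**Theorem 5.2.** *Let Assumption 4.1 hold. There is a residual, hence dense, subset of $\Pi$ such that every $(p,z)$ in it has the following properties.*

*(a) The parameter is well posed. Denote the solution by $\bar x$ and put $\bar y:=G(\bar x)+p$.*

*(b) The AKKT conditions hold with the constant primal sequence $\bar x$. That is, there are $\lambda^n\in K^\circ$ with*

$$
f'(\bar x)-z+G'(\bar x)^*\lambda^n\to0,\qquad\langle\lambda^n,\bar y\rangle\to0.
$$

*In particular, $d=0$ minimizes $\langle f'(\bar x)-z,d\rangle$ over $D(\bar x,\bar y)$. Moreover, each Hessian $(f+\langle\lambda^n,G\rangle)''(\bar x)$ is coercive on $\ker G'(\bar x)$.*

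*(c) Every linearized feasible step is tangent:*

$$
G(\bar x)+p+G'(\bar x)d\in K\quad\Longrightarrow\quad d\in\mathcal T_{\mathcal F(p)}(\bar x).
$$

*(d) If $K$ satisfies (R), then $(\bar x,\bar y)$ is regular. Hence AKKT regularity up to closure holds, and (c) is valid with the Clarke tangent cone.*

*Proof.* By Lemma 4.4, a set that is a neighborhood of every stable parameter has dense interior.

(a) Consider the parameters having a neighborhood over which the union of the solution sets has diameter less than $1/n$. They form an open set containing all stable parameters. A parameter that lies in these sets for all $n$ is well posed.

(b) Consider the parameters for which every solution $x$ admits $\lambda\in K^\circ$ and $\sigma>0$ such that

$$
\|f'(x)-z+G'(x)^*\lambda\|<1/n,\qquad|\langle\lambda,G(x)+p\rangle|<1/n,
$$

and $(f+\langle\lambda,G\rangle)''(x)+2\sigma G'(x)^*G'(x)$ is coercive. For fixed $\lambda$ and $\sigma$, these conditions are open in $(x,p,z)$. By (4.5) and well-posedness, this set of parameters is a neighborhood of every stable parameter. Intersect over $n$ and use Lemma 2.1.

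(c) For $B\in\mathcal B$, let $V_B$ be the interior of

$$
\{(p,z)\in\Pi\mid(x,G(x)+p)\notin E_B\text{ for all }x\in S(p,z)\},
$$

and put $W_B:=\Pi\setminus\operatorname{cl}V_B$. Then $V_B\cup W_B$ is open and dense. Since $E_B$ is closed, a well-posed $\pi$ with $(x_\pi,y_\pi)\notin E_B$ belongs to $V_B$. Thus $W_B$ satisfies the hypothesis of Proposition 5.1.

Let $A_{B,n}$ consist of those $(p,z)$ for which there is $t\in(0,1/n)$ such that $\mathcal F(p)$ meets $x+tB+B_{t/n}(0)$ for all $x\in S(p,z)$. Proposition 5.1(a) with $\kappa=1/(2n)$, together with well-posedness, shows that $A_{B,n}$ is a neighborhood of every stable parameter in $W_B$. Hence $V_B\cup A_{B,n}$ has dense interior.

Let $\pi$ be well posed and lie in all the countably many sets $V_B\cup A_{B,n}$. Given $d\in D(\bar x,\bar y)$ and $n\in\mathbb N$, choose $B\in\mathcal B$ of radius at most $1/n$ with $d\in B$. Then $\pi\notin V_B$, so $\pi\in A_{B,n}$. This gives $t\in(0,1/n)$ with

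$$
\operatorname{dist}(\bar x+td,\mathcal F(p))\le3t/n.
$$

Therefore $d\in\mathcal T_{\mathcal F(p)}(\bar x)$.

(d) Let $A_B$ consist of those $(p,z)$ for which $(x,G(x)+p)$ is interior to $E_B$ in $X\times K$ for all $x\in S(p,z)$. By Proposition 5.1(b), $A_B$ is a neighborhood of every stable parameter in $W_B$. Hence $V_B\cup A_B$ has dense interior.

If a well-posed $\pi$ lies in all these sets, then $(\bar x,\bar y)$ is interior to every $E_B$, $B\in\mathcal B$, that contains it. The pair is therefore regular, and Proposition 3.2 applies. ∎

For arbitrarily many equations and finitely many inequalities, the theorem takes a familiar form.

**Corollary 5.3.** *Let Assumption 4.1 hold with $Y=Y_1\times\mathbb R^m$, $K=\{0\}\times\mathbb R^m_+$ and $G=(G_1,G_2)$. For a residual set of $(p,z)\in\Pi$, the solution satisfies*

$$
\mathcal T^{\rm C}_{\mathcal F(p)}(\bar x)=\mathcal T_{\mathcal F(p)}(\bar x)=\{d\mid G'(\bar x)d\in\mathcal T_K(\bar y)\},\qquad z-f'(\bar x)\in\operatorname{cl}\mathcal M(\bar x,\bar y,0).
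$$

*If $G_1'(\bar x)$ has closed range, then $\bar x$ is a KKT point. If in addition $m=0$, then $\bar x$ is sw-AKKT regular.*

*Proof.* For this cone $K$, the set $D(\bar x,\bar y)$ generates the linearization cone $\{d\mid G'(\bar x)d\in\mathcal T_K(\bar y)\}$. That cone always contains $\mathcal T_{\mathcal F(p)}(\bar x)$, and its polar is $\operatorname{cl}\mathcal M(\bar x,\bar y,0)$. The displayed claims thus follow from Theorem 5.2(b) and (d).

Under the range assumption, $\mathcal M(\bar x,\bar y,0)$ is the sum of a closed subspace and a finitely generated cone, so it is closed. If $m=0$, then $\mathcal M(x,G(x)+p,r)\subset\mathcal M(x,0,0)$, and Proposition 3.2(a) applies. ∎

Multiplier rules involving such closures are related to the essential multipliers studied by Tan [19].

**Remark 5.4.** Proposition 3.2(a) uses points $y^k\in K$, in the spirit of the cone continuity property of [2], whereas [5] uses $G(x^k)+p$. For inequalities this makes a difference. Take

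$$
G(x)=(x_1,\ x_1^2,\ 1-x_2),\qquad K=\{0\}\times\mathbb R^2_+,\qquad p=0,\qquad\bar x=0.
$$

The gradients of the constraints active at $\bar x$ generate $\mathbb R\times\{0\}$ at every point, so the cone continuity property holds. At $x=(t,0)$, however, the multiplier $\lambda=(2/t,-1/t^2,-1)$ gives $\langle\lambda,G(x)\rangle=0$ and $G'(x)^*\lambda=(0,1)$. Thus $\bar x$ is not AKKT regular. In particular, the two notions do not coincide, which answers a question in [5, Section 4].

## 6. Generic Regularity in Exemplary Settings

### 6.1. Problems Covered by the Theorem

**Example 6.1 (semilinear control).** Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain and let $\omega\subset\Omega$ be open and nonempty. For $u\in L^2(\Omega)$, let $\Sigma(u)\in H^1_0(\Omega)$ solve $-\Delta y+y^3=u$. The map $\Sigma$ is smooth and completely continuous. For $L^2$ data with $u_a\le u_b$ and for $\nu\ge0$, take

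$$
f(u)=\tfrac12\|\Sigma(u)-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2,\qquad
G(u)=\big(\Sigma(u)|_\omega-y_\omega,\ \psi-\Sigma(u),\ u_b-u,\ u-u_a\big),
$$

with $K=\{0\}\times L^2_+(\Omega)^3\subset L^2(\omega)\times L^2(\Omega)^3$.

Robinson's CQ fails at every feasible point for every $p$, because the first component of $G'(u)$ is compact. On the other hand, $d_K(G(u))$ dominates the distance from $u$ to the bounded set $[u_a,u_b]$. Assumption 4.1 and (R) therefore hold, and all parts of Theorem 5.2 apply.

**Example 6.2 (convex sets).** The constraints $x\in C$, $G(x)\in K_0$ of [5], with closed convex sets $C$ and $K_0$, are equivalent to $(x,G(x),1)\in K$, where $K$ is the closed cone generated by $C\times K_0\times\{1\}$. Suppose that the data are $C^2$, that $G$ is weakly sequentially continuous, and that $f$ is weakly sequentially lower semicontinuous and superlinear. Then Theorem 5.2(a)–(c) applies. The perturbations translate and dilate $C\times K_0$.

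### 6.2. Closedness and Separability

**Example 6.3.** Let $A\colon\ell^2\to\ell^2$ be compact and injective with dense range. Take $G=A$, $K=\{0\}$ and $f=\frac12\|\cdot\|^2$. In the norm topology, $\Pi=\operatorname{ran}A\times\ell^2$ is meager in itself.

In our topology, $(x,z)\mapsto(-Ax,z)$ is a homeomorphism from $\ell^2\times\ell^2$ onto $\Pi$. Indeed, convergence in $\Pi$ forces weak convergence of the solutions and convergence of their norms. A KKT multiplier, or even a nontrivial Fritz John multiplier, exists only if $z-x\in\operatorname{ran}A^*$. These pairs form a meager set. Thus the limit in Theorem 5.2(b) and the closure in Corollary 5.3 cannot be removed.

**Example 6.4.** On $\ell^2(I)$ with $I$ uncountable, the map $G(x)=(x_i^3)_{i\in I}$ is smooth, weakly sequentially continuous and injective. Every $x$ has a zero coordinate, so $G'(x)$ is never injective. Hence Theorems 3.3 and 5.2 need separability.

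### 6.3. Weak Closedness

Without (W), the tangent cone formula of Theorem 3.3 fails. So does the necessity of the AKKT conditions in [5, Proposition 3.3].

**Proposition 6.5.** *There are a separable Hilbert space $X$, a $C^\infty$ map $G\colon X\to\ell^2$, a continuous linear function $f$ and a constant $M$ with the following properties.*

*(a) For every $x$, some $d\in\ker G'(x)$ satisfies $f(d)=-1$ and $\|d\|\le M$.*

*(b) Every $x$ in a residual subset of $X$ minimizes $f$ on $G^{-1}(G(x))$.*

At these minimizers, $d$ is not tangent to the level set. None of them is an s-AKKT point, since (a) gives $\|f'(x)+G'(x)^*\lambda\|\ge1/M$ for all $x$ and $\lambda$.

*Proof.* We start from a differential equation without solutions, modeled on Yorke's example [20]. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. For $t>0$, $x\in\ell^2$ and $\rho:=\|x\|/t$, put

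$$
w_n(t,x):=(1-\vartheta(t))\Big[\frac2t\big(1-\vartheta(\rho^2)\big)\vartheta(2^nt)\,x_n+\big(1-\vartheta(2\rho^2)\big)\vartheta'(2^{n-1}t)\Big].
$$

Put $w:=0$ for $t\le0$. The field $w$ is bounded and vanishes unless $\|x\|<\sqrt2\,t$ and $t<2$. It is smooth off the origin, and each of its derivatives is bounded outside any neighborhood of the origin.

*No solution of $\dot x=w(t,x)$ leaves the origin.* Suppose that one exists on $[0,T]$ with $T\le1$. Each $x_n$ solves a scalar linear equation with a nonnegative forcing term that vanishes for $t\le2^{1-n}$. Thus $x_n\ge0$, and $x_n=0$ for $t\le2^{1-n}$. In particular, $\vartheta(2^nt)x_n=x_n$. It follows that $\frac{d}{dt}\rho^2\ge2\rho^2/t$ wherever $\rho\le1$.

If $\rho(t_1)<1$ for some $t_1$, then $\rho(t)\to0$ as $t\searrow0$. For large $n$, integrating the forcing term then gives $x_n(2^{2-n})\ge2^{1-n}$, so $\rho(2^{2-n})\ge1/2$. This is a contradiction, and hence $\rho\ge1$ throughout. But then the forcing term vanishes and $x\equiv0$, which is again a contradiction.

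*A first integral.* For $t>0$, let $\Phi(t,x)$ be the value at time $0$ of the solution through $(t,x)$. This value exists because $w$ is bounded, and it is nonzero by the previous step. Put $\Phi(t,x):=x$ for $t\le0$.

The map $\Phi$ is continuous, and it is smooth where it is nonzero. A solution starting at $x_0\neq0$ is constant until time $\|x_0\|/\sqrt2$. Hence each derivative of $\Phi$ is bounded on $\{\|\Phi\|\ge\delta\}$ for every $\delta>0$. For sufficiently small $\alpha_m>0$, the function

$$
g(t,x):=\sum_{m\ge1}\alpha_m\,\vartheta\Big(m\big(\|\Phi(t,x)\|^2-\vartheta(-t)^2\big)\Big)
$$

is therefore smooth with bounded derivatives. Its zero set is $\{t\le0,\ \|x\|\le\vartheta(-t)\}$.

At every point, $g'(t,x)(1,v)=0$ for some $v$ whose norm is at most a fixed constant $M_0$. Where $g=0$, take $v=0$. Elsewhere, take $v=w(t,x)$ if $t>-1$, and $v=-\vartheta(-t)\vartheta'(-t)x/\|x\|^2$ if $t\le-1$.

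*The map $G$.* Let $X$ be the Hilbert sum of $\mathbb R$ and countably many copies of $\ell^2$, with elements $(t,x^1,x^2,\dots)$. Let $\{\tau_j\}$ be dense in $\mathbb R$, and put

$$
f:=-t,\qquad G_j:=\beta_j\,g\big(j(t-\tau_j),\,2^jj\,x^j\big).
$$

For sufficiently small $\beta_j>0$, the map $G=(G_j)_j$ is smooth with values in $\ell^2$. Its kernel at any point contains a vector $(1,v^1,v^2,\dots)$ with $\|v^j\|\le2^{-j}M_0$. This proves (a).

The function $G_j$ vanishes on

$$
O_j:=\{\tau_j-3/j<t<\tau_j-2/j,\ \|x^j\|<2^{-j}/j\},
$$

and $G_j=0$ implies $t\le\tau_j$. Each set $\bigcup_{j\ge n}O_j$ is open and dense, so a residual set of points lies in infinitely many $O_j$. Let such a point have first coordinate $\bar t$. On its level set, $t\le\tau_j<\bar t+3/j$ holds for infinitely many $j$. Hence $t\le\bar t$ there, which proves (b). ∎

## 7. Final Remarks

Under the assumptions commonly used to prove existence of solutions, linearizing the constraints at the solution of a generic $C^2$ problem is legitimate. For equations and pointwise inequalities, AKKT regularity up to closure is generic as well. The closedness that converts asymptotic multipliers into exact ones can fail generically, even for linear constraints.

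Theorem 5.2 concerns global solutions and Baire category. Unlike the finite-dimensional results of [8, 17], it makes no assertion about all local minimizers or about almost every parameter. For nonpolyhedral cones, part (c) gives the inclusion needed for optimality conditions, and we do not claim the reverse inclusion. We do not know whether part (d) holds without (R), or whether Theorem 5.2 extends to the reflexive spaces and $C^1$ data of Theorem 3.3.

## References

[1] A. A. Agrachev, *Any sub-Riemannian metric has points of smoothness*, Dokl. Math., 79 (2009); arXiv:0808.4059.

[2] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016).

[3] E. M. Bednarczuk, K. W. Leśniewski, and K. E. Rutkowski, *Abadie condition for infinite programming problems under Relaxed Constant Rank Constraint Qualification Plus*, arXiv:2112.07460.

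[4] J. Blot, *Rank theorem in infinite dimension and Lagrange multipliers*, arXiv:1710.02054.

[5] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim., 30 (2020); arXiv:1912.06531.

[6] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976).

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016).

[9] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 28 (2011).

[10] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, 2 (1951).

[11] A. D. Ioffe and R. E. Lucchetti, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal. (2005).

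[12] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., 16 (1965).

[13] A. Lerario, L. Rizzi, and D. Tiberio, *Sard properties for polynomial maps in infinite dimension*, arXiv:2407.02296.

[14] J. W. Neuberger, *The continuous Newton's method, inverse functions, and Nash–Moser*, Amer. Math. Monthly, 114 (2007).

[15] L. Rifford and E. Trélat, *Morse–Sard type results in sub-Riemannian geometry*, Math. Ann., 332 (2005).

[16] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., 87 (1965).

[17] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979).

[18] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978).

[19] Z. Tan, *On Lagrange multipliers of constrained optimization in Hilbert spaces*, arXiv:2306.03261.

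[20] J. A. Yorke, *A continuous differential equation in Hilbert space without existence*, Funkcial. Ekvac., 13 (1970).
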